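# Learning from positive and unlabeled examples: the trade-off between the two sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A PU (positive-unlabeled) learner uses two resources: $b$ positive examples and $a$ unlabeled ones. The known bounds for realizable PU learning treat these separately, and leave gaps for both. We describe, for every concept class, which pairs $(a,b)$ suffice for error $\varepsilon$ when the class prior is unknown. For any fixed $\eta>0$, the description is exact up to a constant factor in $a$ and a factor $O(\min\{1+b/a,1/\varepsilon\}^{\eta})$ in $b$.

For halfspaces, unions of intervals, and all classes whose claw number is proportional to the VC dimension $d$, we determine both sizes up to constants. Learning with confidence $1-\delta$ is possible if and only if
$$\varepsilon\min\{a,b\}\ \gtrsim\ d+\frac{d\ln(1/\varepsilon)}{\ln(2+b/a)}+\ln\frac1\delta .$$
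In particular, for these classes the two sample sizes cannot be minimized together.

## 1 Introduction

In many classification tasks only members of the target class are ever confirmed. A registry lists the patients diagnosed with a disease, but it does not certify anyone as healthy. PU learning models such tasks by giving the learner a sample of positive instances and an independent sample of unlabeled instances.

Positive examples rule out concepts that are too small, and unlabeled examples expose concepts that are too large. Since the two samples usually have different costs, one would like to know how far a surplus of one can make up for a shortage of the other. We study this question in the realizable case.

**Setups for PU learning.** Let $\mathcal D$ be the evaluation distribution and $\mathcal D_+$ its conditioning on the positive label. We consider two ways of generating positive examples.

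- *Selected completely at random (SCAR)* [Elkan and Noto, 2008]: they are drawn from $\mathcal D_+$.
- *Selected at random (SAR)* [Bekker et al., 2019]: they are drawn from a reweighting of $\mathcal D_+$ that keeps at least a fraction $r$ of the mass of every set. SCAR is the case $r=1$.

Our starting point is Mansouri and Ben-David [2025]. In the SCAR setup they prove that $\Omega((d+\ln(1/\delta))/\varepsilon)$ positive examples are necessary. For classes of *claw number* $\mathfrak h\ge1$, they prove that $\Omega((\mathfrak h+\ln(1/\delta))/\varepsilon)$ unlabeled examples are necessary. The upper bound, due to Liu et al. [2002], is $O((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ for each sample. These bounds differ by a logarithmic factor, and for unlabeled examples also by the unbounded ratio $d/\mathfrak h$. None of them lets one sample size depend on the other.

**Our Contributions.** At a high level:

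1. We describe the set of sufficient pairs of sample sizes for each individual concept class.
2. We show that two fixed learning rules come close to every point of this set.
3. We find the set up to absolute constants for several standard classes and for the worst class of a given VC dimension.

The individual results are the following.

- *Lower bound for every class.* We introduce the *claw profile* $H(a,q)$. It is the largest $t$ such that, on some set of at most $aq$ points, the class has $q^t$ patterns with at most $t$ zeros. Theorem 2 shows that any successful learner forces this quantity to be small. This is the main technical result.
- *Upper bound for every class.* Theorem 3 shows that $a$ unlabeled and $2aq/r$ positive examples give error $O((H(a,q)+\ln(1/\delta))/a)$.
- *The remaining factor.* The two theorems differ by a small power of the ratio of the sample sizes. Proposition 5 shows that, for our description, this factor cannot be replaced by a constant.
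- *Explicit rates.* Theorem 6 gives the formula in the abstract, with $rb$ in place of $b$. No extra factor appears there.

**Table 1.** Sample sizes for halfspaces in $\mathbb R^{d-1}$, $d\ge3$, in the SCAR setup at constant confidence.

| Positive examples | Unlabeled examples | Source |
|---|---|---|
| $O(\frac d\varepsilon\ln\frac1\varepsilon)$ | $O(\frac d\varepsilon\ln\frac1\varepsilon)$ | Liu et al. [2002] |
| $\Omega(\frac d\varepsilon)$ | $\Omega(\frac d\varepsilon)$ | Mansouri and Ben-David [2025] |
| $\Theta(\frac d\varepsilon\ln\frac1\varepsilon)$, the least possible | $\Theta(\frac d\varepsilon\ln\frac1\varepsilon)$ | Theorem 6 |
| $\frac d\varepsilon\ln^2\frac1\varepsilon$ | $\Theta\big(\frac d\varepsilon\cdot\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\big)$ | Theorem 6 |
| $d/\varepsilon^2$ or more | $\Theta(\frac d\varepsilon)$ | Theorem 6 |

**Related works.** The PAC model for PU learning goes back to Denis [1998]. The closest results are those of Liu et al. [2002] and Mansouri and Ben-David [2025]. The latter also treat SAR, where their bounds on the positive sample size are $\tilde\Theta(d/(r\varepsilon))$. Mansouri et al. [2026] study an active version of the problem, and Lee et al. [2026] allow the unlabeled sample to come from a different distribution.

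Learning without unlabeled examples was introduced by Natarajan [1987]. Its improper sample complexity is governed by the one-centered star number [Hanneke, 2024], and proper learnability was characterized by Ben-David et al. [2026]. The known improper bound forms one edge of the region we describe.

The pattern counts behind the claw profile are known in geometry as shallow-cell complexity [Chan et al., 2012]. Kupavskii and Zhivotovskiy [2020] relate them to $\varepsilon$-nets and to complexity measures in learning. Families of sparse patterns also produce logarithmic factors in learning with label noise [Massart and Nédélec, 2006]. We credit borrowed proof techniques where we use them.

The proofs are in the appendices.

## 2 Setting

Let $\mathcal C$ be a concept class over $\mathcal X$ with VC dimension $2\le d<\infty$. We identify a concept with the set it labels $1$. We make the usual measurability assumptions; our lower bounds use only finitely supported distributions.

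For a distribution $\mathcal D$ over $\mathcal X\times\{0,1\}$, write $\mathcal D_{\mathcal X}$ for its marginal and $\operatorname{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. For $r\in(0,1]$, let $\mathcal W_r$ consist of the pairs $(\mathcal D,\mathcal P)$ such that:

- some $c^\star\in\mathcal C$ has error zero, and the positive label has nonzero probability;
- $\mathcal P$ is a distribution that is absolutely continuous with respect to $\mathcal D_+$;
- $\mathcal P(A)\ge r\mathcal D_+(A)$ for every measurable $A$.

The last condition is the weight ratio in the SAR lower bound of Mansouri and Ben-David [2025]. Their upper bound requires it only on symmetric differences of concepts. Our lower bounds apply to that larger family as well, but our upper bounds are for $\mathcal W_r$.

A learner receives independent samples $S^U\sim\mathcal D_{\mathcal X}^a$ and $S^P\sim\mathcal P^b$. It may be randomized and improper, and it is not given the class prior.

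**Definition 1 (feasible pair).** Given $\mathcal C,r,\varepsilon,\delta$, the pair $(a,b)$ is *feasible* if some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every $(\mathcal D,\mathcal P)\in\mathcal W_r$.

Increasing either coordinate preserves feasibility.

**Notations:** Throughout, $0<\varepsilon,\delta\le1/100$ and $\ell=\ln(1/\delta)$. The letters $K$ and $M$, with or without subscripts, denote absolute constants that are at least $1$. The value of $K$ may change between occurrences.

A *zero pattern* on a finite set $B\subseteq\mathcal X$ is a set $B\setminus c$ with $c\in\mathcal C$. The *star number* $\mathfrak s\le\infty$ is the supremum of $|B|$ over the sets $B$ on which every singleton is a zero pattern. The *claw number* $\mathfrak h$ is the largest integer such that, for every $n\ge\mathfrak h$, some $n$-point set has all its $\mathfrak h$-element subsets as zero patterns. It is $0$ if there is no such integer.

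## 3 Analysis of Realizable PU Learning – Arbitrary classes

The claw number asks for *all* patterns with a given number of zeros, on *arbitrarily large* sets. We ask only for many patterns, on a set whose size matches the positive sample.

**Definition 2 (claw profile).** Let
$$\varphi(n,t)=\max_{|B|\le n}\#\{\text{zero patterns } F \text{ on } B:\ |F|\le t\}.$$
For integers $a\ge1$ and $q\ge2$, define
$$H(a,q)=\max\{t\in\{0,1,2,\dots\}:\ \varphi(aq,t)\ge q^t\}.$$

Here $q$ represents the number of positive examples per unlabeled example. The maximum exists because $1\le\varphi(n,t)\le2^n$.

**Remark 1.** The profile relates to both earlier parameters. A shattered set gives $H(a,2)\ge d$ when $2a\ge d$. For $1\le t\le\min\{\mathfrak h,n\}$, deleting $\mathfrak h-t$ points from a witness for the claw number gives $\varphi(n,t)\ge\binom nt\ge(n/t)^t$. Together with Sauer's lemma, this yields
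$$\min\{a,\mathfrak h\}\le H(a,q)\le\frac{d\ln(eaq/d)}{\ln q},$$
where the upper bound assumes $aq\ge d$. Also, $\mathfrak h\ge1$ implies $\mathfrak s=\infty$.

The following is our combinatorial description of the feasible pairs. The constant $M_0$ is fixed in the proof of Theorem 3.

**Definition 3 (certified pair).** A pair $(a,b)$ of nonnegative reals is *certified* if at least one of the following holds.

- **(P)** $\varepsilon rb\ge M_0(\mathfrak s+\ell)$.
- **(U)** There are integers $1\le a'\le a$ and $q\ge2$ with $2a'q\le rb$ and
$$\varepsilon a'\ge M_0\big(H(a',q)+\ell\big).\tag{1}$$

### 3.1 Lower bound

**Theorem 2.** There is an absolute constant $M$ with the following property. Let $\eta\in(0,1/2]$ and $\varepsilon\le\eta/M$, and suppose that $(a,b)$ is feasible. Put
$$\kappa=\max\{1,rb/a\},\qquad\lambda=\min\{\kappa,1/\varepsilon\},$$
with $\kappa=\infty$ if $a=0$. Then the pair
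$$\big(M\eta^{-2}a,\ M\eta^{-2}\lambda^{\eta}\,b\big)$$
is certified. Moreover, either (P) holds with $Mb$ in place of $b$, or (1) holds for some $a'\le M\eta^{-2}\min\{a,rb\}$ and $q\le M\kappa\lambda^\eta$.

The proof uses the learner to describe zero patterns cheaply. We plant a pattern as the negative part of a distribution, and the learner returns a short list of points that covers most of it. Running the learner again inside this list shortens it further. If the samples carry little information about the pattern, there can be only few patterns.

The obstacle is that the few points the learner misses may carry almost all the information about the pattern. Lemma 13 reweights the domain to prevent this.

### 3.2 Upper bound

The rule of Liu et al. [2002], which Mansouri and Ben-David call positive empirical risk minimization, picks a concept that contains $S^P$ and has the fewest ones on $S^U$. We apply it after adding the test point to the unlabeled sample. We then vote over prefixes of the sample, following Aden-Ali et al. [2023].

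> **Algorithm 1.** Input: $S^P$ and $S^U=(y_1,\dots,y_a)$.
>
> 1. Let $V=\{c\in\mathcal C: c\text{ contains every point of }S^P\}$.
> 2. For a multiset $Z$, let $A(Z)\in V$ have the fewest ones on $Z$, counted with multiplicity. Break ties by a rule that depends only on $V$ and $Z$.
> 3. Put $n=\lfloor a/2\rfloor$. For $n<i\le2n$, define $h_i(x)=A(\{y_1,\dots,y_{i-1},x\})(x)$.
> 4. Return the majority vote of $h_{n+1},\dots,h_{2n}$.

**Theorem 3.** Every certified pair of integers is feasible. Under (U), Algorithm 1 succeeds when run on $S^P$ and the first $a'$ unlabeled examples. Under (P), the closure $\bigcap_{c\in V}c$ succeeds.

Case (P) is the known positive-only bound. The two theorems together show that, whenever any learner succeeds, one of these two rules succeeds with the enlarged samples of Theorem 2.

**Corollary 4.** Let $\varepsilon$ be below an absolute constant. For every class, the least $a$ in a feasible pair and the least $a$ in a certified pair agree up to an absolute factor. The same holds for the least $b$.

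*Proof.* Apply Theorem 3, and Theorem 2 with $\eta=1/2$. For the claim about $b$, first increase $a$ until $\kappa=1$. ∎

When both $rb/a$ and $1/\varepsilon$ are large, Theorem 2 loses more than a constant in $b$. Some such loss is necessary for this description.

**Proposition 5.** Let $r=1$ and $\delta=1/100$. For every integer $T\ge1$ there are a class, an $\varepsilon\le1/T$ and a feasible pair $(a,b)$ such that $(Ta,Tb)$ is not certified.

## 4 Analysis of Realizable PU Learning – Explicit rates

For classes with a large claw number, the profile depends on $q$ only through $\ln q$, up to constants. The factor $\lambda^\eta$ then costs only a constant.

**Theorem 6.** For $a,b\ge1$, put
$$\Lambda=1+\frac{\ln(1/\varepsilon)}{\ln(2+rb/a)}.$$
There is an absolute constant $M_1$ such that the following hold for $\varepsilon\le1/M_1$.

1. If $\varepsilon\min\{a,rb\}\ge M_1(d\Lambda+\ell)$, then $(a,b)$ is feasible.
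2. If $\mathfrak h\ge1$ and $(a,b)$ is feasible, then $\varepsilon\min\{a,rb\}\ge(\mathfrak h\Lambda+\ell)/M_1$.

In the SCAR setup, part 1 with $a=b$ recovers the sample sizes of Liu et al. [2002]. Part 2 contains the claw-number bound of Mansouri and Ben-David [2025], since $\Lambda\ge1$.

**Corollary 7.** Let $k\ge2$. For halfspaces in $\mathbb R^k$ and for unions of $k$ intervals, the two parts of Theorem 6 match up to absolute constants.

*Proof.* For halfspaces, $d=k+1$. Take finitely many points on the curve $(x,x^2,\dots,x^k)$, and choose $\lfloor k/2\rfloor$ of them, with parameters $x_i$. For small $\zeta>0$, the polynomial $\prod_i(x-x_i)^2-\zeta$ is negative at exactly the chosen points. Thus $\mathfrak h\ge\lfloor k/2\rfloor\ge d/4$. For unions of intervals, $d=2k$ and $\mathfrak h\ge k-1\ge d/4$. ∎

Substituting into Theorem 6 gives the last three rows of Table 1. It also shows that, for these classes, a learner with $O(d/\varepsilon)$ unlabeled examples needs $d/(r\varepsilon^{1+\Omega(1)})$ positive examples. Removing a logarithm from one sample therefore costs a polynomial factor in the other.

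## 5 Conclusion

The claw profile and the star number describe the joint sample requirements of realizable PU learning for every class, in the SCAR and SAR setups. The description is tight up to constants when the ratio $rb/a$ is bounded, when the accuracy is fixed, and when the claw number is proportional to the VC dimension. In the other cases it leaves the factor $\lambda^\eta$ in the positive sample size. We have not found a description that is tight up to constants for all classes and all ratios, and Proposition 5 shows that one would need a finer criterion.

## A Useful Theorems

**Lemma 8 (standard bounds).**

1. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
2. If $g\ge t\ge1$, a set of at most $g$ points has at most $(eg/t)^t$ subsets of size at most $t$.
3. (Sauer.) If $n\ge d$, then $\mathcal C$ has at most $(en/d)^d$ patterns on any set of at most $n$ points.

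**Lemma 9 [Haussler et al., 1994].** Every class of VC dimension at most $d$ has a deterministic learner whose expected error, given $m$ i.i.d. examples labeled by a concept in the class, is at most $2d/(m+1)$.

The next lemma is the martingale argument of Aden-Ali et al. [2023]. We include the proof because our leave-one-out bound $\Gamma$ is random.

**Lemma 10.** Let $y_1,\dots,y_{2n},y$ be i.i.d., and let $Z_i$ be the multiset $\{y_1,\dots,y_i\}$. Let $f(Z,x)\in\{0,1\}$ be a function of a multiset and a point. Suppose that a random variable $\Gamma$ satisfies
$$\sum_{j\le i}f(Z_i\setminus\{y_j\},y_j)\le\Gamma\quad\text{for all } i\le2n,$$
where one copy of $y_j$ is removed. Put $p_i=\Pr_y[f(Z_{i-1},y)=1]$. Then, with probability at least $1-2\delta'$,
$$\sum_{i=n+1}^{2n}p_i\le4\Gamma+4\ln(1/\delta').$$

*Proof.* Let $\xi_i\in\{0,1\}$ be adapted variables with conditional means $\pi_i$. We have $1+(e-1)\pi\le e^{2\pi}$ and $1-(1-1/e)\pi\le e^{-\pi/2}$. Hence $\exp(\sum\xi_i-2\sum\pi_i)$ and $\exp(\frac12\sum\pi_i-\sum\xi_i)$ are supermartingales. So each of
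$$\sum\xi_i\le2\sum\pi_i+\ln(1/\delta'),\qquad\sum\pi_i\le2\sum\xi_i+2\ln(1/\delta')$$
holds with probability at least $1-\delta'$.

Take $\xi_i=f(Z_{i-1},y_i)$ for $n<i\le2n$. First reveal $Z_{2n}$, and then $y_{2n},y_{2n-1},\dots$ in this order. By exchangeability, the conditional mean of $\xi_i$ is $\frac1i\sum_{j\le i}f(Z_i\setminus\{y_j\},y_j)\le\Gamma/n$. The first inequality gives $\sum\xi_i\le2\Gamma+\ln(1/\delta')$. In the forward order the conditional means are the $p_i$, and the second inequality finishes the proof. ∎

**Lemma 11 (change of measure).** Let $\Pi$ and $\Pi_F$, for $F\in\mathcal F$, be distributions on a finite set. Suppose that each $F$ has an event $\Omega_F$ such that $\Pi_F(\Omega_F)\ge1/2$ and $\Pi_F(\omega)\le L\,\Pi(\omega)$ for all $\omega\in\Omega_F$. If each $\omega$ lies in at most $m$ of these events, then $|\mathcal F|\le2Lm$.

*Proof.* We have $|\mathcal F|/2\le\sum_F\Pi_F(\Omega_F)\le L\sum_F\Pi(\Omega_F)\le Lm$. ∎

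## B Missing Proofs from Section 3

### B.1 Proof of Theorem 2

Fix a feasible pair $(a,b)$ and a successful learner. Every instance below has a fixed positive point $x_0$ of nonzero mass, and uses
$$\mathcal P=r\mathcal D_++(1-r)\mathbf 1_{x_0},$$
where $\mathbf 1_{x_0}$ is the point mass at $x_0$. Such instances belong to $\mathcal W_r$.

Put $\beta=\lceil100rb\rceil$. Given $x_0$ and $\beta$ examples from $\mathcal D_+$, we can simulate $b$ examples from $\mathcal P$ by tossing coins. By Markov's inequality, we run out of examples with probability at most $0.01$. This gives the *anchored learner*. It uses $a$ examples from $\mathcal D_{\mathcal X}$ and $\beta$ examples from $\mathcal D_+$. It has error at most $\varepsilon$ with probability at least $0.98$ whenever $\mathcal D$ is realizable and $\mathcal D_+(\{x_0\})>0$.

We start with three elementary bounds. The constructions follow Ehrenfeucht et al. [1989] and Mansouri and Ben-David [2025].

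**Lemma 12.**

1. $\varepsilon rb\ge\ell/8$. In particular, $\varepsilon\beta\ge\ell\ge1$ and $\beta\le101rb$.
2. $d\le K\varepsilon\beta$.
3. If $\varepsilon a<\ell/8$, then $\varepsilon rb\ge(\mathfrak s+\ell)/K$.

*Proof.* (1) Take a shattered pair $\{x_0,x_1\}$, with mass $2\varepsilon$ on $x_1$ and the rest on $x_0$. If $x_1$ is negative, all positive examples equal $x_0$. On that positive sample, the learner must therefore label $x_1$ negative with probability at least $1/2$. If $x_1$ is positive, the unlabeled sample has the same law, and the same positive sample occurs with probability $(1-2r\varepsilon)^b\ge e^{-4\varepsilon rb}$. Thus $\delta\ge e^{-4\varepsilon rb}/2$, which gives the claim.

(2) Take a shattered set $\{x_0,\dots,x_{d-1}\}$, with mass $8\varepsilon/(d-1)$ on each $x_i$ for $i\ge1$, and the rest on $x_0$. Let any $F\subseteq\{x_1,\dots,x_{d-1}\}$ be the negative set. Compare the run of the anchored learner with a run in which both samples come from $\mathcal D_{\mathcal X}$. The likelihood ratio is at most $(1-8\varepsilon)^{-\beta}\le e^{16\varepsilon\beta}$.

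An output has error at most $\varepsilon$ only for the sets $F$ in a Hamming ball of radius $(d-1)/8$. Such a ball has at most $2^{0.55(d-1)}$ elements. Lemma 11 gives $2^{0.45(d-1)}\le2e^{16\varepsilon\beta}$.

(3) If $\mathfrak s\le8$, use part 1. Otherwise take any integer $m$ with $8\le m\le\mathfrak s-1$, and a set $\{x_0,z_1,\dots,z_m\}$ on which every singleton is a zero pattern. Let $Q$ put mass $4\varepsilon/m$ on each $z_j$ and the rest on $x_0$. In instance $i$, the point $z_i$ is the only negative point and has mass $2\varepsilon$. The distribution $\mathcal D_+$ is $Q$ with the mass of $z_i$ moved to $x_0$.

Every classifier has error above $\varepsilon$ in at least $m/2$ instances. Indeed, if it is zero on more than $m/2$ of the $z_j$, its error in every instance is at least $(m/2-1)(1-2\varepsilon)4\varepsilon/m>\varepsilon$. Otherwise it mislabels $z_i$ in at least $m/2$ instances.

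Consider a reference run of the original learner, with unlabeled examples from $Q$ and positive examples from $rQ+(1-r)\mathbf 1_{x_0}$. Suppose that $4\varepsilon(a+rb)\le m/8$. Then, with probability at least $1/2$, at most $m/4$ of the $z_j$ appear in the samples. By averaging, there is an $i$ such that, with probability at least $1/8$, the point $z_i$ does not appear and the output fails on instance $i$.

Samples that avoid $z_i$ have, in instance $i$, at least $(1-2\varepsilon)^a$ times their reference probability. Hence $\delta\ge e^{-4\varepsilon a}/8>\sqrt\delta/8$, which contradicts $\delta\le1/100$.

So $4\varepsilon(a+rb)>m/8$. Part 1 gives $a<rb$, and therefore $\varepsilon rb>m/64$. This holds for every admissible $m$, and together with part 1 it proves the claim. ∎

The next lemma chooses weights under which any part of a pattern that has most of its weight nearly identifies the pattern. Its purpose resembles that of passing to a spread subfamily in Alweiss et al. [2021]. Here we change the weights of points instead of removing a common core.

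**Lemma 13 (reweighting).** Let $1\le t\le n$ be integers with $\Phi:=\varphi(n,t)>4^t$. There are a set $B$ with $|B|\le n$, a point $x_0\notin B$, a family $\mathcal F$ of subsets of $B$ of size at most $t$, and weights $W:B\to\{1,2,\dots\}$, with the following properties.

1. $|\mathcal F|\ge\Phi/32^t$, and every $F\in\mathcal F$ equals $B\setminus c_F$ for a concept $c_F$ containing $x_0$.
2. $W(B)\le6n$, and $W(F)=2t$ for every $F\in\mathcal F$.
3. Let $\theta\in(0,1)$ and $g\ge t$, and let $G\subseteq B$ have at most $g$ points. Then at most $(2eg/t)^t\Phi^\theta$ members of $\mathcal F$ satisfy $W(F\setminus G)\le\theta t$.

*Proof.* Take a set attaining $\varphi(n,t)$. It has more than $2t$ points, so some point $x_0$ lies in at most half of the $\Phi$ patterns. Let $B$ consist of the other points. Among the patterns that avoid $x_0$, keep those of the most common size $k$. This gives a family $\mathcal F_1$ with
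$$|\mathcal F_1|\ge\frac{\Phi}{2(t+1)}\ge\frac{\Phi}{4^t}>1.$$
In particular, $k\ge1$ and $U:=\ln|\mathcal F_1|>0$.

Order $B$, and write each $F\in\mathcal F_1$ as an increasing sequence $(x_1,\dots,x_k)$. Let $X$ be uniform on $\mathcal F_1$, and define
$$u_i(F)=-\ln\Pr[X_i=x_i\mid X_1=x_1,\dots,X_{i-1}=x_{i-1}].$$
These numbers are nonnegative and sum to $U$. The integers $\lfloor tu_i(F)/U\rfloor+1$ sum to at most $2t$. Increasing one of them if needed, we obtain positive integers $w_F(x_i)\ge tu_i(F)/U$ with sum exactly $2t$.

Choose the weights $W(x)$ independently, with $\Pr[W(x)=j]=2^{-j}$ for $j\ge1$. For a fixed $F$, the probability that $W$ agrees with $w_F$ on $F$ is $4^{-t}$. Independently of this, $W(B\setminus F)\le4n$ with probability at least $1/2$. So some $W$ with $W(B)\le4n+2t\le6n$ agrees with $w_F$ for at least a fraction $4^{-t}/2$ of $\mathcal F_1$. Let $\mathcal F$ be this subfamily. Properties 1 and 2 follow.

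For property 3, fix $I\subseteq\{1,\dots,k\}$ and points $(z_i)_{i\in I}$. Given $X_1,\dots,X_{i-1}$, the variable $\mathbf 1[X_i=z_i]\,e^{u_i(X)}$ has expectation at most $1$. Therefore
$$\mathbb E\prod_{i\in I}\mathbf 1[X_i=z_i]\,e^{u_i(X)}\le1.$$
By Markov's inequality, at most $|\mathcal F_1|e^{-(1-\theta)U}\le\Phi^\theta$ members of $\mathcal F_1$ have $x_i=z_i$ for all $i\in I$ and also satisfy $\sum_{i\in I}u_i(F)\ge(1-\theta)U$.

Now let $F\in\mathcal F$ satisfy $W(F\setminus G)\le\theta t$, and put $I=\{i:x_i\in G\}$. Since $u_i(F)\le UW(x_i)/t$, we have $\sum_{i\in I}u_i(F)\ge(1-\theta)U$. The pair $(I,F\cap G)$ determines $(x_i)_{i\in I}$, and it takes at most $2^t(eg/t)^t$ values. This proves property 3. ∎

**One round of the learner.** Take the objects of Lemma 13, a pattern $F\in\mathcal F$, and a list $G\subseteq B$ with $W(F\cap G)\ge t$. Let
$$0<\rho\le1/4,\qquad N\ge\max\{2W(G),\,2t/\rho\}.$$
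Define two reference distributions, which do not depend on $F$, by
$$Q(x)=\frac{W(x)}N,\qquad Q_+(x)=\frac{W(x)}{(1-\rho)N}\qquad(x\in G).$$
Both put their remaining mass on $x_0$. Note that $Q_+(x_0)\ge1/3$.

Define $\mathcal D$ as follows. With probability $\rho$, the example is negative and is drawn from $F\cap G$ in proportion to $W$. Otherwise it is positive and is drawn from $\mathcal D_+$, which is $Q_+$ with the mass of $F$ moved to $x_0$. The concept $c_F$ realizes $\mathcal D$.

A *round with parameters $(G,N)$* runs the anchored learner on $\mathcal D$ and obtains a classifier $h$. It returns the list $G'=\{x\in G:h(x)=0\}$. The round *succeeds* if $\operatorname{err}_{\mathcal D}(h)\le\varepsilon$. Its *transcript* consists of the two samples and the values of $h$ on $B\cup\{x_0\}$.

**Lemma 14.** A round has the following properties.

1. $\mathcal D_+\le(1+8t/N)\,Q_+$ pointwise.
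2. $\mathcal D_{\mathcal X}\le(\rho N/t)\,Q$ on $F\cap G$, and $\mathcal D_{\mathcal X}\le Q$ elsewhere. If $G=B$ and $N=2t/\rho$, then $\mathcal D_{\mathcal X}=Q$.
3. If the round succeeds, then $W(G')\le\varepsilon N+2t$ and $W((F\cap G)\setminus G')\le2t\varepsilon/\rho$.

*Proof.* The mass moved to $x_0$ is at most $8t/(3N)$, and $Q_+(x_0)\ge1/3$. This gives part 1.

On $F\cap G$, the ratio $\mathcal D_{\mathcal X}/Q$ equals $\rho N/W(F\cap G)$, which lies in $[1,\rho N/t]$. On $G\setminus F$ it equals $1$. It is therefore at most $1$ at $x_0$. If $G=B$ and $N=2t/\rho$, it equals $1$ everywhere. This gives part 2.

The false negatives in $G$ have mass $W(G'\setminus F)/N$. The false positives have mass $\rho\,W((F\cap G)\setminus G')/W(F\cap G)$. Both are at most $\varepsilon$, and $W(F)=2t$. This gives part 3. ∎

We first treat the case in which unlabeled examples are the scarcer resource.

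**Lemma 15.** Let $\theta\in(0,1/6]$, $\varepsilon\le\theta/32$ and $a\le\beta$. Let $1\le t\le n$ be integers with $t\ge128\varepsilon a/\theta^2$. Put
$$N_1=12n+\beta+t/\varepsilon,\qquad g=24\varepsilon^2n+\varepsilon\beta+3t.$$
Then
$$\varphi(n,t)^{1-\theta}\le(Kg/t)^t\,(\varepsilon N_1/t)^{\theta t}\tag{2}$$
and
$$\varphi(n,t)\le(Kg/t)^t\,\varepsilon^{-2\theta t}.\tag{3}$$

*Proof.* Both bounds are immediate if $\Phi=\varphi(n,t)\le4^t$. Otherwise apply Lemma 13. Put $\rho=8\varepsilon/\theta$ and $N_2=24\varepsilon n+\beta+t/\varepsilon$. Then $\rho\le1/4$ and $\max\{\beta,2t/\rho\}\le N_2\le N_1$.

For $F\in\mathcal F$, run a round with parameters $(B,N_1)$, obtaining $G_1$. Stop if it fails. If it succeeds, Lemma 14 gives
$$W(G_1)\le\varepsilon N_1+2t\le N_2/2,\qquad W(F\setminus G_1)\le\theta t/4.$$
We may then run a round with parameters $(G_1,N_2)$ on fresh samples, obtaining $G_2$. Let $\Pi_F$ be the law of the combined transcript.

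Call a transcript *good for $F$* if both rounds succeed and the two unlabeled samples contain at most $\theta t/2$ negative examples in total. The expected number of negative examples is at most $2a\rho\le\theta t/8$. So the transcript is good with probability at least $1-0.04-0.25>1/2$. A good transcript satisfies
$$|G_2|\le\varepsilon N_2+2t=g,\qquad W(F\setminus G_2)\le\theta t/2.\tag{4}$$

*Proof of (2).* Define a reference process $\Pi$ that runs the learner in the same two rounds. In each round it draws the unlabeled and positive samples from that round's $Q$ and $Q_+$. It performs the second round whenever $W(G_1)\le N_2/2$. This process does not depend on $F$.

Given the samples, the learner's output has the same law in both processes. By Lemma 14, a transcript $\omega$ that is good for $F$ therefore satisfies
$$\frac{\Pi_F(\omega)}{\Pi(\omega)}\le(1+8t/\beta)^{2\beta}(\rho N_1/t)^{\theta t/2}\le e^{16t}\,2^t\,(\varepsilon N_1/t)^{\theta t}.$$
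Here we used $(8/\theta)^{\theta/2}\le2$ and $\varepsilon N_1\ge t$. By (4) and Lemma 13, each transcript is good for at most $(2eg/t)^t\Phi^\theta$ patterns. Lemma 11 and $|\mathcal F|\ge\Phi/32^t$ now give (2).

*Proof of (3).* Extend the transcripts to record the true labels of the unlabeled examples. The learner still does not see them. For $\omega$ good for $F$, let $R(F,\omega)$ be the union of $F\setminus G_2$ and the set of negative points in the unlabeled samples. Then
$$R(F,\omega)\subseteq F,\qquad|R(F,\omega)|\le\theta t,\qquad F\setminus R(F,\omega)\subseteq G_2.$$

For each $R\subseteq B$, define $\Pi_R$ like $\Pi$, with one change. In a round with list $G$, an unlabeled example has label $1$ with probability $1-\rho$, and is then drawn from $Q_+$. Otherwise it has label $0$ and is drawn from $R\cap G$ in proportion to $W$. If $R\cap G$ is empty, use the point $x_0$ instead.

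Let $R=R(F,\omega)$. Since $R\subseteq F$, every negative example in $\omega$ is at least as likely under $\Pi_R$ as under $\Pi_F$. There are at most $2(a+\beta)\le4\beta$ other examples, each with likelihood ratio at most $1+8t/\beta$. Hence $\Pi_F(\omega)\le e^{32t}\Pi_R(\omega)$.

Given $R$ and $\omega$, the pattern $F$ is determined by a subset of $G_2$ of size at most $t-|R|$. Summing over $F$ and its good transcripts, grouped by $R$, gives
$$\frac{|\mathcal F|}2\le e^{32t}\sum_{i\le\theta t}\ \sum_{j\le t-i}\binom ni\binom{\lfloor g\rfloor}j.$$
Put $y=t/g\le1$ and $x=\varepsilon^2y$. Every pair $(i,j)$ in the sum has $x^iy^j\ge\varepsilon^{2\theta t}y^t$. Since $xn\le t$ and $yg=t$, the double sum is at most
$$\varepsilon^{-2\theta t}y^{-t}(1+x)^n(1+y)^g\le\varepsilon^{-2\theta t}(g/t)^te^{2t}.$$
This proves (3). ∎

When unlabeled examples are plentiful, we use a single round in which they carry no information about the pattern.

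**Lemma 16.** For every integer $t\ge\varepsilon\beta$ and every $L\ge1$, we have $\varphi(Lt/\varepsilon,t)\le(KL)^t$.

*Proof.* First let $n=\lfloor t/(24\varepsilon)\rfloor$ and $\Phi=\varphi(n,t)$. We show that $\Phi\le K^t$. We may assume $\Phi>4^t$ and apply Lemma 13.

Run one round with $G=B$, $\rho=4\varepsilon$ and $N=2t/\rho\ge12n$. By Lemma 14, $\mathcal D_{\mathcal X}=Q$. So the likelihood ratio against a run with samples from $Q$ and $Q_+$ is at most $e^{8t\beta/N}=e^{16\varepsilon\beta}\le e^{16t}$, whatever the value of $a$. A successful round has $|G'|\le3t$ and $W(F\setminus G')\le t/2$. Lemmas 11 and 13 give
$$\Phi/32^t\le2e^{16t}(6e)^t\Phi^{1/2},$$
and hence $\Phi\le K^t$.

Now take a set attaining $\varphi(Lt/\varepsilon,t)$, and keep each of its points independently with probability $p=1/(96L)$. Fix a pattern of size at most $t$. With probability at least $p^t/2$, all its points are kept and at most $t/(48\varepsilon)$ other points are kept. In that event at most $n$ points are kept in total. Distinct patterns contained in the kept set remain distinct patterns on it. Taking expectations gives $\varphi(Lt/\varepsilon,t)\,p^t/2\le\Phi$. ∎

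The last lemma does not involve the PU learner. It adapts the sampling argument behind the packing lemmas of Haussler [1995] and Mustafa [2016], in the one-inclusion form used by Kupavskii and Zhivotovskiy [2020].

**Lemma 17.** If $t\ge800d$ is an integer and $j=\lfloor t/4\rfloor$, then $\varphi(n,t)\le2\cdot4^t\,\varphi(n,j)^2$.

*Proof.* Let $B$ attain $\varphi(n,t)$. We may assume that $B$ is nonempty. Note that $j\ge t/5\ge160d$. Draw $m=\lfloor|B|j/(4t)\rfloor$ points independently and uniformly from $B$.

Fix a pattern $F$ of size at most $t$, and label the sample accordingly. The expected number of sample points in $F$ is at most $j/4$. Lemma 9 produces a predicted zero set $G\subseteq B$ with
$$\mathbb E|F\triangle G|\le\frac{2d|B|}{m+1}\le\frac{8dt}j\le40d\le\frac j4.$$
By Markov's inequality, both quantities are at most $j$ with probability at least $1/2$. Fix a sample on which this holds for at least half of the patterns.

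Each of these patterns is determined by three objects:

- its trace on the sample, which has at most $\varphi(n,j)$ possibilities and determines $G$;
- the set $F\cap G$, which has at most $4^t$ possibilities because $|G|\le2t$;
- the set $F\setminus G$, which is a zero pattern on $B\setminus G$ of size at most $j$, and so has at most $\varphi(n,j)$ possibilities. ∎

*Proof of Theorem 2.* If $\varepsilon a<\ell/8$, Lemma 12 shows that (P) holds with $Mb$ in place of $b$. So assume $\varepsilon a\ge\ell/8$.

In each of the two cases below, we choose a real number $t_0\ge\ell$ and put
$$a'=\lceil2M_0t_0/\varepsilon\rceil\le3M_0t_0/\varepsilon.$$
We then find $q$ such that $\varphi(a'q,t)<q^t$ for all integers $t>t_0$. This gives $H(a',q)\le t_0$, and hence (1). Write $n=a'q$. Since $\varphi(n,t)\le2^n$, only $t\le n$ needs to be considered.

*Case 1: $a\le\beta$.* Put $\theta=\eta/3$, $\sigma=\beta/a$ and $t_0=128\varepsilon a/\theta^2$. Let $q\ge\max\{2,\sigma\}$, and suppose that $\varphi(n,t)\ge q^t$ for some $t\in(t_0,n]$.

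We have $\varepsilon n/t\le3M_0q$ and $\varepsilon\beta/t\le\sigma$. The quantities in Lemma 15 therefore satisfy
$$g/t\le72M_0\varepsilon q+4\sigma,\qquad\varepsilon N_1/t\le38M_0q.$$
Taking $t$-th roots in (2) and (3) gives
$$q\le K_1(\varepsilon q+\sigma)\min\{q,1/\varepsilon\}^{2\theta}.$$
If $M$ is large enough, then $K_1\varepsilon^{1-2\theta}\le K_1\varepsilon^{2/3}\le1/2$. The term containing $\varepsilon q$ can thus be absorbed into the left side, leaving
$$q\le2K_1\sigma\min\{q,1/\varepsilon\}^{2\theta}.$$
This implies both $q\le2K_1\sigma\varepsilon^{-2\theta}$ and $q\le(2K_1\sigma)^{1/(1-2\theta)}$. Since $1/(1-2\theta)\le1+3\theta=1+\eta$, we obtain
$$q\le(2K_1)^{3/2}\,\sigma\min\{\sigma,1/\varepsilon\}^{\eta}.$$
Choose $q$ to be the least integer larger than the right side. Then no such $t$ exists.

Since $\sigma\le101\kappa$, this choice has $q\le K\kappa\lambda^\eta$. Since $a\le\beta\le101rb$, we also have $a'\le K\eta^{-2}\min\{a,rb\}$.

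*Case 2: $a>\beta$.* By Lemma 12, there is a constant $K_2$ such that $t_0=K_2\varepsilon\beta$ is at least $\max\{800d,5\varepsilon\beta,\ell\}$. For $t>t_0$, put $j=\lfloor t/4\rfloor\ge t/5\ge\varepsilon\beta$. Then $n\le15M_0qj/\varepsilon$. Lemmas 16 and 17 give
$$\varphi(n,t)\le2\cdot4^t(Kq)^{2j}\le(K_3\sqrt q)^t.$$
Take $q$ to be the least integer larger than $K_3^2$, so that the right side is below $q^t$. This $q$ is an absolute constant, and $a'\le Krb=K\min\{a,rb\}$.

In both cases the stated bounds on $a'$ and $q$ hold. Finally, $\kappa\min\{a,rb\}=rb$, so $2a'q\le K\eta^{-2}\lambda^\eta rb$. The enlarged pair therefore satisfies (U). ∎

### B.2 Proof of Theorem 3

Almost surely, $c^\star\in V$.

*Case (U).* By discarding unlabeled examples, we may assume $a=a'$. Write $H=H(a,q)$ and define
$$\Gamma_0=\max_{c\in V}\#\{j\le a:\ y_j\in c^\star\setminus c\}.$$
We bound $\Gamma_0$ by double sampling with samples of unequal sizes, as in Komlós et al. [1992].

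Since $\mathcal P\ge r\mathcal D_+$, we may regard each positive example as drawn from $\mathcal D_+$ with probability $r$. As $rb\ge2aq$, at least $aq$ examples are of this kind, except with probability $e^{-aq/4}\le\delta/4$. Condition on which examples are of this kind, and assume that there are at least $aq$.

Put $u=\lfloor a/2\rfloor$, and split $S^U$ into three blocks of size at most $u$. Fix a block and condition on its labels. Its positive members are i.i.d. from $\mathcal D_+$. Add independent draws from $\mathcal D_+$ until there are exactly $u$ of them, and call these points *marked*. Pool them with $aq-u$ of the examples in $S^P$ that were drawn from $\mathcal D_+$, and shuffle the pool. Given the resulting sequence, the marked positions form a uniformly random $u$-subset of the $aq$ positions.

A concept in $V$ can be zero only at marked positions. For $j>H$, the concepts of $\mathcal C$ induce at most $\varphi(aq,j)<q^j$ sets of exactly $j$ zero positions. Each such set is entirely marked with probability at most $(u/(aq))^j\le(2q)^{-j}$. Hence the probability that some $c\in V$ has more than $H+k$ false negatives in the block is at most
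$$\sum_{j>H+k}2^{-j}\le2^{-k}.$$
Take $k=\lceil\log_2(12/\delta)\rceil$ and sum over the three blocks. With probability at least $1-\delta/2$, we get $\Gamma_0\le3(H+k)$.

Now condition on $S^P$. For any prefix $Z$ of $S^U$, the concept $A(Z)$ has no more ones on $Z$ than $c^\star$ has. So it has no more false positives than false negatives on $Z$, and it makes at most $2\Gamma_0$ mistakes there.

Apply Lemma 10 with
$$f(Z,x)=\mathbf 1[A(Z\cup\{x\})(x)\ne c^\star(x)],\qquad\Gamma=2\Gamma_0,\qquad\delta'=\delta/4.$$
Here $p_i=\operatorname{err}_{\mathcal D}(h_i)$. The error of a majority vote is at most twice the average error of the voters. Thus, with probability at least $1-\delta$, the output has error at most
$$\frac2{\lfloor a/2\rfloor}\big(24(H+k)+4\ln(4/\delta)\big)\le K\,\frac{H+\ell}a.$$
By (1), this is at most $\varepsilon$ when $M_0$ is large enough.

*Case (P).* Let $\operatorname{cl}(Z)$ be the intersection of the concepts that contain $Z$. Apply Lemma 10 to the positive sample, with $f(Z,x)=\mathbf 1[x\notin\operatorname{cl}(Z)]$.

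In any prefix, consider the points that lie outside the closure of the other sample points. They are distinct, and every singleton is a zero pattern on the set they form. So we may take $\Gamma=\mathfrak s$. Closures grow with the sample, and therefore, with probability at least $1-\delta$,
$$\mathcal P\big(\mathcal X\setminus\operatorname{cl}(S^P)\big)\le\frac{4\mathfrak s+4\ln(2/\delta)}{\lfloor b/2\rfloor}.$$
The closure is contained in $c^\star$, so its error is at most $1/r$ times this quantity. By (P), this is at most $\varepsilon$ when $M_0$ is large enough. ∎

### B.3 Proof of Proposition 5

Let $t>10^4T^2$ be a perfect square, and put
$$L=(1000Tt)^t,\qquad\varepsilon=\frac1{Lt},\qquad a=\frac{10\sqrt t}\varepsilon,\qquad b=\frac{1000tm}\varepsilon.$$
Here $m\ge2$ is an integer large enough that $a^2/b\le10^{-3}$.

The domain is $[L]\times[t]\times[m]$, where $[k]=\{1,\dots,k\}$. We call $\{i\}\times[t]\times[m]$ a *sheet*. For each $i\in[L]$ and each $f:[t]\to[m]$, the class has a concept with zero set $\{(i,j,f(j)):j\in[t]\}$.

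*The pair $(a,b)$ is feasible.* The learner looks for a point that occurs at least twice in $S^U$ and does not occur in $S^P$. If it finds one, it predicts zero on exactly those points of that sheet which are absent from $S^P$. Otherwise it predicts one everywhere. The error is at most $\varepsilon$ unless one of the following events occurs.

- A positive point occurs twice in $S^U$ and not in $S^P$. This has probability at most $\sum_xa^2\mathcal D_+(x)^2e^{-b\mathcal D_+(x)}\le a^2/b\le10^{-3}$.
- The positive points of the target's sheet that are absent from $S^P$ have mass above $\varepsilon$. Their expected mass is at most $tm/b$, so this has probability at most $10^{-3}$.
- The negative mass exceeds $\varepsilon$, but no negative point repeats in $S^U$. If the negative mass exceeds $\varepsilon$, there are at least $k=5\sqrt t$ negative examples, except with probability $e^{-10\sqrt t/8}$. They take at most $t$ values. By the birthday bound, for which the uniform distribution is the worst case, the first $k$ are distinct with probability at most $e^{-k(k-1)/(2t)}\le e^{-10}$.

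These probabilities sum to less than $1/100$.

*The pair $(Ta,Tb)$ is not certified.* The set $[L]\times\{1\}\times[m]$ shows that $\mathfrak s\ge Lm>\varepsilon Tb$. So (P) fails.

Suppose that $a'$ and $q$ satisfy (U). Then $a'\ge1/\varepsilon=Lt$, and hence $q\le\varepsilon Tb=1000Ttm$. If $q\le m$, the set $\{1\}\times[t]\times[q]$ has at most $a'q$ points and carries $q^t$ patterns of size $t$. If $q>m$, the whole domain has at most $a'q$ points and carries $Lm^t\ge q^t$ such patterns. In both cases
$$H(a',q)\ge t>10T\sqrt t\ge\varepsilon a',$$
which contradicts (1). ∎

## C Missing Proofs from Section 4

*Proof of Theorem 6.* (1) Put $m=\min\{a,rb\}$, $a'=\lfloor m/4\rfloor$ and $q=\lfloor rb/(2a')\rfloor$. For large $M_1$ we have $a'\ge m/5\ge d$. Also $2a'q\le rb$ and $q\ge\max\{2,rb/a\}$, so $\ln q\ge\frac12\ln(2+rb/a)$. Remark 1 gives
$$H(a',q)\le d+\frac{d\ln(1/\varepsilon)}{\ln q}+\frac{d\ln(e\varepsilon a'/d)}{\ln q}\le2d\Lambda+2d\ln(e\varepsilon a'/d).$$

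By assumption, $\varepsilon a'\ge M_1(d\Lambda+\ell)/5$. For large $M_1$, this implies $2d\Lambda+\ell\le\varepsilon a'/(2M_0)$. It also implies $2d\ln(e\varepsilon a'/d)\le\varepsilon a'/(2M_0)$, because $\varepsilon a'/d\ge M_1/5$ and $\ln(ex)/x\to0$. So (U) holds, and Theorem 3 applies.

(2) Since $\mathfrak h\ge1$, we have $\mathfrak s=\infty$, so (P) cannot hold. Theorem 2 with $\eta=1/2$ gives $a'$ and $q$ such that
$$a'\le K\min\{a,rb\},\qquad\ln q\le K\ln(2+rb/a),\qquad\varepsilon a'\ge H(a',q)+\ell.$$
By Remark 1, $\varepsilon a'\ge\min\{a',\mathfrak h\}$. As $\varepsilon<1$, this forces $a'\ge\mathfrak h/\varepsilon$.

Let $t=\lfloor\mathfrak h(1+\ln(1/\varepsilon)/\ln q)\rfloor$. Then $t\ge\mathfrak h$, and
$$\varphi(a'q,t)\ge(a'q/\mathfrak h)^{\mathfrak h}\ge(q/\varepsilon)^{\mathfrak h}\ge q^t.$$
Therefore $H(a',q)\ge t\ge\mathfrak h\Lambda/K$. Combining this with the bounds on $a'$ gives $\varepsilon\min\{a,rb\}\ge(\mathfrak h\Lambda+\ell)/M_1$. ∎
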